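# REBAG-CU: CERTIFIED UNLEARNING OF RANDOM REQUESTS WITHOUT REGULARITY, AND A QUASI-POLYNOMIAL LOWER BOUND ON TRAINING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Unlearning can be certified without assumptions on the loss, but the required noise need not shrink when little data is deleted. We determine how much training it takes to obtain an accurate release without retraining. Our method, ReBag-CU, runs an arbitrary bounded learner on random subsamples. It answers a deletion request by averaging the stored models with signed polynomial weights of degree $k$. For a uniformly random request of $m\le n/4$ out of $n$ records, the root-mean-square bias relative to the retrained ensemble is at most $(4m/3n)^{(k+1)/2}$ times the domain radius. With sufficiently many stored models, this gives an $(\varepsilon,\delta)$ certificate for most requests on every dataset, with no condition on the loss and no gradient evaluation at deletion.

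We also prove lower bounds for all first-order learning–unlearning pairs on convex Lipschitz losses, allowing unlimited stored state. When deletion makes no oracle call, they match our upper bounds up to a constant factor in the exponent, over a stated high-dimensional range. For example, take dimension $n^{11}$, excess empirical risk $9/\sqrt n$, and $n/4$ deletions. Certifying most requests then costs $n^{\Theta(\log n)}$ training calls, and certifying all requests costs $2^{\Theta(n)}$. Training remains superpolynomial if deletion may make $n^{o(1)}$ calls.

## 1 INTRODUCTION

A certified unlearning algorithm $U$ must produce a model that is nearly indistinguishable from the result of running the learner $A$ on the retained data (Ginart et al., 2019; Guo et al., 2020). The usual proof bounds the distance between the two models and covers that distance with Gaussian noise. In dimension $d$, the noise has norm about $\sqrt d$ times the distance, so a useful release requires a very small distance.

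Small distances are normally obtained from regularity. Newton corrections use strong convexity and a Lipschitz Hessian (Sekhari et al., 2021). Rewinding uses smooth losses with bounded gradients (Mu & Klabjan, 2026). Koloskova et al. (2025) avoid loss assumptions by changing the comparison target. RePASTA-CU (Anonymous, 2026) keeps the retraining target and needs only clipping and projection. However, its distance bound is twice the total length allowed for all training steps. As its authors observe, this bound contains no factor $m/n$, and additional computation need not reduce it.

**Open gap**

> Can computation during training replace regularity of the loss in certified unlearning? If so, how much is necessary?

The answer depends on whether all requests or most requests must be certified. We introduce **Re**weighted **Bag**ging for **C**ertified **U**nlearning (**ReBag-CU**). Retraining a bagged model averages over the subsamples that avoid the deleted set. Such subsamples can be exponentially rare, so a stored ensemble typically contains none. We recover their average from subsamples that do contain deleted records, using weights of both signs. The error decays geometrically in the degree of the weights, whatever the base learner does.

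The number of training runs grows with this degree. We prove that such growth is unavoidable for every algorithm, even on convex Lipschitz losses. Let $\alpha$ be the target excess risk and put $\mu=m/(n\alpha^2)$, which is the deletion ratio times the cost of one SGD run.

The paper makes three contributions.

- **Certification.** For any base learner with bounded outputs, ReBag-CU has root-mean-square bias of order $(4m/3n)^{(k+1)/2}$ over random requests. It is certified at all but an explicit fraction of requests (Theorem 1).
- **Utility.** At those requests, the released model retains the base learner's performance under every convex Lipschitz criterion, up to a term that can be made arbitrarily small (Theorem 2).
- **Optimal training cost.** For convex Lipschitz losses and deletion without oracle calls, the least number of training calls is
$$
n^{\Theta(\log d/\log(n/\mu))}\ \text{ for most requests},\qquad e^{\Theta(\mu)}\ \text{ for all requests}.
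$$
This holds when $\alpha\ge9/\sqrt n$, $m\le n/4$, $\mu\ge n^\gamma$, and $n^{100/\gamma}\le d\le\exp(n^{\gamma/2})$ for a fixed $\gamma>0$ (Corollary 1). Theorem 3 also gives lower bounds when deletion makes oracle calls.

## 2 Preliminaries

### 2.1 Notation and Certified Unlearning

A dataset $\mathcal D$ has $n$ records, indexed by $[n]$. A request is an $m$-subset $Z\subseteq[n]$, and $\mathcal D'$ denotes the remaining data. Throughout, $1\le m\le n/4$. The domain $\Theta\subseteq\mathbb R^d$ is nonempty, closed, convex, and contained in the ball of radius $R$ about the origin. Record $i$ has loss $f_i$, and $f_E$ is the average loss over $E$. We write $(a)_j=a(a-1)\cdots(a-j+1)$.

**Definition 1 (Certification for most requests).** *Let $X_U$ be the model released by $U$ after training on $\mathcal D$ and receiving $Z$. Let $X_{\rm ret}$ be the model released by $A$ on $\mathcal D'$, with the same public parameters. The pair is $(\varepsilon,\delta)$-certified at $(\mathcal D,Z)$ if every measurable $\mathcal E$ satisfies*
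$$
\Pr[X_U\in\mathcal E]\le e^\varepsilon\Pr[X_{\rm ret}\in\mathcal E]+\delta,\qquad
\Pr[X_{\rm ret}\in\mathcal E]\le e^\varepsilon\Pr[X_U\in\mathcal E]+\delta .
$$
*It is $(\varepsilon,\delta,\beta)$-certified if, for every $\mathcal D$, this holds at all but a $\beta$ fraction of the $m$-subsets.*

The case $\beta=0$ is the usual definition for requests of size $m$. The certificate concerns the released model, and the stored state stays private.

### 2.2 Related Work

Soloff et al. (2024) prove that bagging stabilizes every bounded Hilbert-valued algorithm under a random single deletion. Liang & Barber (2023) treat $m$ deletions, and Barber & Samworth (2026) treat other ensembles and perturbations. These results are the closest predecessors of Theorem 1, and the bagging bounds correspond to its case $k=0$. Buja & Stuetzle (2016) show that bagged functionals have finite von Mises expansions. Estimating a function through its low-degree part goes back to Linial et al. (1993).

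Datamodels predict the effect of changing the training set (Ilyas et al., 2022), and Georgiev et al. (2024) apply them to unlearning. Saunshi et al. (2022) relate their accuracy to noise stability. Gunn (2026) obtains vanishing prediction error from an assumption on the learner's Taylor coefficients, and asks about discrete Fourier versions. His scheme is much cheaper than ours and handles a fixed learner and arbitrary small requests. Ours needs no such assumption, but bags the learner and covers most requests.

Sharding and total-variation stability give exact unlearning through partial or occasional retraining (Bourtoule et al., 2021; Ullah et al., 2021). Among lower bounds, Huang & Canonne (2023) study deletion without side information, and Regehr et al. (2026) study statistical error. Van Waerebeke et al. (2025) bound the deletion time of methods that start from the full-data minimizer. Theorem 3 permits arbitrary stored information and bounds the work needed to prepare it.

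## 3 REBAG-CU ALGORITHM

**Algorithm overview.** Fix a subsample size $1\le s\le n/2$ and an order $0\le k\le\min\{m,s\}$. The base learner $h$ is any randomized map from multisets of $s$ records to $\Theta$. It could be projected SGD, RePASTA-CU's training loop, or an ordinary training pipeline followed by projection.

**Procedure.** For a uniform $s$-subset $S$, the overlap $t=|S\cap Z|$ has a hypergeometric law that depends only on $(n,s,m)$. Define the public weight polynomial
$$
\omega\in\arg\min_{\deg P\le k}\ \mathbb E\left(P(t)-\frac{\mathbf 1\{t=0\}}{\Pr[t=0]}\right)^2. \tag{1}
$$
For instance, order one gives
$$
\omega(t)=1-\frac{n(n-1)}{(n-s)(n-m)}\left(t-\frac{sm}{n}\right).
$$
For odd $M$, let $\operatorname{Med}(x_1,\dots,x_M)$ be a listed point whose median distance to the $M$ points is smallest. This is the standard confidence amplification of Nemirovski & Yudin (1983).

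**Algorithm 1: Learning algorithm $A$**

1. For $l\in[M]$ and $b\in[B]$, independently draw a uniform $s$-subset $S_{l,b}$ of the input data and compute $\theta_{l,b}=h(S_{l,b})$.
2. Store all pairs $(S_{l,b},\theta_{l,b})$.
3. Set $x_l=B^{-1}\sum_b\theta_{l,b}$.
4. Release $\Pi_\Theta(\operatorname{Med}(x_1,\dots,x_M)+\xi)$, where $\xi\sim\mathcal N(0,\sigma^2I_d)$.

**Algorithm 2: Unlearning algorithm $U$**

1. Given $Z$, set $x_l=B^{-1}\sum_b\omega(|S_{l,b}\cap Z|)\,\theta_{l,b}$.
2. Release $\Pi_\Theta(\operatorname{Med}(x_1,\dots,x_M)+\xi)$, with fresh $\xi\sim\mathcal N(0,\sigma^2I_d)$.

**Implementation details.** Deletion reads only the stored state and the indices in $Z$. It need not scan the ensemble. Write $\omega(t)=\sum_{j\le k}\omega_j\binom tj$, and precompute $Y_{l,I}=B^{-1}\sum_b\mathbf 1\{I\subseteq S_{l,b}\}\theta_{l,b}$ for $|I|\le k$. Then
$$
x_l=\sum_{I\subseteq Z,\ |I|\le k}\omega_{|I|}Y_{l,I}.
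$$
Deletion therefore takes $O(M(m+1)^kd+M^2d)$ arithmetic operations, regardless of the cost of $h$.

## 4 Analyses

### 4.1 Certified Unlearning Guarantee

Let $S'$ be a uniform $s$-subset of $\mathcal D'$, and put $\bar\theta(Z)=\mathbb E\,h(S')$. This is the limit of the retrained ensemble. Define
$$
\operatorname{bias}(Z)=\big\|\mathbb E[\omega(|S\cap Z|)h(S)]-\bar\theta(Z)\big\|,
$$
$$
r=\frac{sm}{(n-s)(n-m)}\le\frac{4m}{3n}\le\frac13,\qquad V_k=\sum_{j=0}^k\frac{(nr)^j}{j!}. \tag{2}
$$
For a target distance $\Delta>0$, call $Z$ *typical* if $\operatorname{bias}(Z)\le\Delta/2$. Choose $B$, an odd $M$, and $\sigma$ with
$$
B\ge\frac{576V_kR^2}{\Delta^2},\qquad M\ge8\log\left(\frac4\delta+\frac{2R}\Delta\right),\qquad \sigma=\frac\Delta\varepsilon\sqrt{2\log\frac{2.5}\delta}. \tag{3}
$$

**Theorem 1 (Certification without regularity).** *For every dataset and every base learner with values in $\Theta$, a uniform request satisfies*
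$$
\mathbb E_Z\operatorname{bias}(Z)^2\le R^2r^{k+1}. \tag{4}
$$
*Let $0<\varepsilon\le1$ and $0<\delta<1$. Under (3), ReBag-CU is $(\varepsilon,\delta)$-certified at every typical request. It therefore satisfies Definition 1 with $\beta=4R^2r^{k+1}/\Delta^2$. If $k=\min\{m,s\}$, every request is typical and one may take $\beta=0$.*

Appendix A contains all proofs. Two extensions follow directly. If a request distribution gives each set probability at most $\Lambda/\binom nm$, an atypical request has probability at most $\Lambda\beta$. If the records are i.i.d. and the requested indices are chosen independently of them, exchangeability makes the request typical with probability at least $1-\beta$. The algorithm does not test whether a particular request is typical.

### 4.2 Utility Guarantee

**Theorem 2 (Utility of the released model).** *Assume (3). Let $X$ be the retrained release for any request, or the unlearned release for a typical request.*

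*(a) If $F$ is convex and $G$-Lipschitz on $\Theta$, then*
$$
\mathbb EF(X)\le\mathbb EF(h(S'))+G(2\Delta+\sigma\sqrt d). \tag{5}
$$

*(b) Suppose the retained losses are continuous and convex, with subgradients satisfying $\frac1{n-m}\sum_{i\notin Z}\|g_i(x)\|^2\le G^2$ on $\Theta$. Suppose $h(S)$ lies within $R/\sqrt s$ of the minimizer of $f_S+\frac\lambda2\|\cdot\|^2$ over $\Theta$, where $\lambda=2G/(R\sqrt s)$. Then*
$$
\mathbb Ef_{\mathcal D'}(X)-\min_\Theta f_{\mathcal D'}\le\frac{3GR}{\sqrt s}+G(2\Delta+\sigma\sqrt d). \tag{6}
$$

Part (a) allows nonconvex training. For example, $h(S)$ can be a network's vector of predicted probabilities on public inputs, with $F$ their squared error. In part (b), the moment condition follows on a bounded domain from RePASTA-CU's raw-growth condition with uniformly sampled records. No uniform bound on individual subgradients is imposed.

For fixed $k,\varepsilon,\delta,\beta,G,R$ and a fixed tolerance for the last term of (5), Theorems 1 and 2 support
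$$
m=\Omega\big(n/d^{1/(k+1)}\big)
$$
random deletions with polynomially many runs of $h$. For comparison, the dimension factors for arbitrary requests are $d^{1/2}$ under differential privacy and $d^{1/4}$ for Newton corrections (Sekhari et al., 2021).

### 4.3 Optimality of the Training Cost

In the *convex oracle model*, $\Theta$ is the unit ball and each record is a convex $1$-Lipschitz function. A call $(i,x)$ with $x\in\Theta$ returns $f_i(x)$ and a subgradient of norm at most one. The learner makes at most $T\ge1$ calls to records in its input and may store anything. The unlearner receives this state and $Z$, and makes at most $Q$ calls to retained or deleted records. Both may be adaptive and randomized, with unlimited other computation, and both release points of $\Theta$.

The learner is *$\alpha$-accurate* if its expected excess empirical risk is at most $\alpha$ on every input of size $n$ or $n-m$. SGD attains this with $O(\alpha^{-2})$ calls. Put
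$$
\mu_Q=\frac{m}{n\alpha^2(Q+1)},\qquad \mu=\mu_0 .
$$

**Theorem 3 (Training lower bounds).** *There is an absolute constant $c>0$ with the following property. In the convex oracle model, let $A$ be $\alpha$-accurate and let $(A,U)$ be $(1,\frac1{10},\frac1{10})$-certified. Assume $\alpha\ge n^{-1/2}$ and $c\mu_Q\ge1$.*

*(a) For every integer $1\le k\le c\mu_Q$,*
$$
d\ge n^{10}\left(\frac n{c\mu_Q}\right)^k\quad\Longrightarrow\quad T\ge n^{-8}\left(\frac{c\mu_Q}k\right)^k. \tag{7}
$$

*(b) If the pair is certified at every request and $d\ge n^{10}$, then $T\ge\frac15e^{c\mu_Q}$.*

The proof builds losses with hidden directions that every accurate solution must use. The oracle reveals such a direction only together with a small perturbation indexed by a large set of records. All perturbations available during retraining share a component determined by $Z$. Retraining cannot separate this component from the signal, so it appears in the retrained model. For part (a), these components span about $\binom nk$ dimensions as $Z$ varies, and a learner making few calls misses most of them.

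Let $T^*(\beta)$ be the least $T$ for an $\alpha$-accurate, $(1,\delta,\beta)$-certified pair with $Q=0$.

**Corollary 1 (Optimal cost).** *Let $\delta,\beta\in[n^{-10},\frac1{10}]$, and let $n$ be sufficiently large.*

*(i) Fix $\gamma\in(0,1)$. If $9/\sqrt n\le\alpha\le1$, $\mu\ge n^\gamma$, and $n^{100/\gamma}\le d\le\exp(n^{\gamma/2})$, then*
$$
\log T^*(\beta)=\Theta_\gamma\left(\frac{\log n\,\log d}{\log(n/\mu)}\right),\qquad \log T^*(0)=\Theta_\gamma(\mu). \tag{8}
$$

*(ii) If $\alpha=9/\sqrt n$, $m=n/4$, and $d=n^C$ for a fixed $C\ge11$, then $T^*(\beta)=n^{\Theta(\log n)}$ and $T^*(0)=2^{\Theta(n)}$. Allowing $Q=n^{o(1)}$ still requires $T\ge n^{\Omega(\log n/\log(Q+2))}$.*

*ReBag-CU attains the upper bounds, and its unlearned release also has expected excess risk at most $\alpha$ at typical requests.*

## 5 Conclusion

For most deletion requests, training computation can replace regularity of the loss in an unlearning certificate. Signed reweighting makes the bias decay geometrically for every bounded base learner. For convex Lipschitz losses, its training cost is optimal up to a constant factor in the exponent in the range of Corollary 1.

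These are complexity results. The constants are not optimized, the ensembles are large, and at high order the deletion arithmetic can exceed the cost of an ordinary training run. The guarantees cover one request. The utility bounds use a convex criterion and do not give stationarity for weakly convex objectives. The exact trade-off for polynomially many deletion calls is not determined here.

## REFERENCES

Anonymous. RePASTA-CU: Certified unlearning beyond global smoothness and uniform gradient bounds. Submitted to ICLR 2027, 2026.

R. F. Barber and R. J. Samworth. Algorithmic stability via ensembling. arXiv:2609.10428, 2026.

L. Bourtoule et al. Machine unlearning. *IEEE S&P*, 2021.

O. Bousquet and A. Elisseeff. Stability and generalization. *JMLR*, 2002.

A. Buja and W. Stuetzle. Smoothing effects of bagging: Von Mises expansions of bagged statistical functionals. arXiv:1612.02528, 2016.

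C. Dwork and A. Roth. *The Algorithmic Foundations of Differential Privacy*. 2014.

V. Feldman. Generalization of ERM in stochastic convex optimization: The dimension strikes back. *NeurIPS*, 2016.

Y. Filmus. An orthogonal basis for functions over a slice of the Boolean hypercube. *Electronic Journal of Combinatorics*, 2016.

K. Georgiev et al. Attribute-to-delete: Machine unlearning via datamodel matching. arXiv:2410.23232, 2024.

A. Ginart, M. Guan, G. Valiant, and J. Zou. Making AI forget you: Data deletion in machine learning. *NeurIPS*, 2019.

S. Gunn. How to sketch a learning algorithm. arXiv:2604.07328, 2026.

C. Guo, T. Goldstein, A. Hannun, and L. van der Maaten. Certified data removal from machine learning models. *ICML*, 2020.

Y. Huang and C. Canonne. Tight bounds for machine unlearning via differential privacy. arXiv:2309.00886, 2023.

A. Ilyas et al. Datamodels: Predicting predictions from training data. *ICML*, 2022.

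A. Koloskova et al. Certified unlearning for neural networks. arXiv:2506.06985, 2025.

S. Lacoste-Julien, M. Schmidt, and F. Bach. A simpler approach to obtaining an $O(1/t)$ convergence rate for the projected stochastic subgradient method. arXiv:1212.2002, 2012.

R. Liang and R. F. Barber. Algorithmic stability implies training-conditional coverage for distribution-free prediction methods. arXiv:2311.04295, 2023.

N. Linial, Y. Mansour, and N. Nisan. Constant depth circuits, Fourier transform, and learnability. *JACM*, 1993.

S. Mu and D. Klabjan. Rewind-to-delete: Certified machine unlearning for nonconvex functions. *NeurIPS* 38, 2026.

A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

M. Regehr, G. Kamath, and A. Lowy. Near-optimal machine unlearning utility for smooth strongly convex losses. arXiv:2606.01527, 2026.

N. Saunshi, A. Gupta, M. Braverman, and S. Arora. Understanding influence functions and datamodels via harmonic analysis. arXiv:2210.01072, 2022.

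A. Sekhari, J. Acharya, G. Kamath, and A. T. Suresh. Remember what you want to forget: Algorithms for machine unlearning. *NeurIPS*, 2021.

J. Soloff, R. F. Barber, and R. Willett. Stability via resampling: Statistical problems beyond the real line. arXiv:2405.09511, 2024.

E. Ullah et al. Machine unlearning via algorithmic stability. *COLT*, 2021.

M. Van Waerebeke, M. Lorenzi, G. Neglia, and K. Scaman. When to forget? Complexity trade-offs in machine unlearning. arXiv:2502.17323, 2025.

B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.

## A COMPLETE PROOFS

### A.1 Disjoint random subsets

Equip the real functions on $s$-subsets of $[n]$, $s\le n/2$, with the inner product of the uniform distribution. Let $\mathcal H_j^s$ be the span of the functions
$$
\chi(S)=\prod_{l=1}^j\big(\mathbf 1\{a_l\in S\}-\mathbf 1\{b_l\in S\}\big),
$$
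where the $2j$ indices are distinct. We use the following classical facts (see Filmus, 2016).

- The spaces $\mathcal H_0^s,\dots,\mathcal H_s^s$ form an orthogonal decomposition.
- Their dimensions are $N_j=\binom nj-\binom n{j-1}$.
- The sum $\bigoplus_{j\le k}\mathcal H_j^s$ consists of the polynomials of degree at most $k$ in the membership indicators.

Let $(S,Z)$ be a uniform pair of disjoint sets of sizes $s$ and $m$, and define $(\mathsf Kf)(Z)=\mathbb E[f(S)\mid Z]$. Both marginals are uniform, so $(\mathsf K^*g)(S)=\mathbb E[g(Z)\mid S]$. The spectrum of this operator is classical, and we include the short computation.

**Lemma 1 (Spectrum).** *For $j\le\min\{s,m\}$, the operators $\mathsf K^*\mathsf K$ on $\mathcal H_j^s$ and $\mathsf K\mathsf K^*$ on $\mathcal H_j^m$ are multiplication by*
$$
\rho_j(s)^2=\frac{(s)_j(m)_j}{(n-s)_j(n-m)_j}\le r^j.
$$
*For $m<j\le s$, the operator $\mathsf K$ vanishes on $\mathcal H_j^s$.*

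*Proof.* We claim that
$$
(\mathsf K\chi)(Z)=(-1)^j\frac{(s)_j}{(n-m)_j}\chi(Z).
$$
If some pair $\{a_l,b_l\}$ lies inside $Z$, both sides vanish. If some pair lies outside $Z$, swapping its elements shows that both sides vanish. Otherwise each pair has exactly one element outside $Z$. Then $\chi(S)=(-1)^j\chi(Z)$ if $S$ contains these $j$ elements, and $\chi(S)=0$ if not. The first event has probability $(s)_j/(n-m)_j$, which proves the claim.

For $j>m$, $\chi(Z)$ is always zero. For $j\le\min\{s,m\}$, exchange $s$ and $m$ and compose the two formulas. Finally, $(a-i)/(n-a-i)\le a/(n-a)$ for $0\le i<a\le n/2$, which gives the inequality. □

**Lemma 2 (Weights).** *Let $\mathsf P$ be the projection onto $\bigoplus_{j\le k}\mathcal H_j^s$, and let $S$ be a uniform $s$-subset of $[n]$. For every $Z$ and $f$,*
$$
\mathbb E[\omega(|S\cap Z|)f(S)]=(\mathsf K\mathsf Pf)(Z),\qquad \mathbb E\,\omega(|S\cap Z|)^2\le V_k.
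$$

*Proof.* Let $L_Z(S)=\mathbf 1\{S\cap Z=\emptyset\}/\Pr[S\cap Z=\emptyset]$, so that $(\mathsf Kf)(Z)=\langle L_Z,f\rangle$. The function $\mathsf PL_Z$ is invariant under the permutations that preserve $Z$. Averaging a monomial $\mathbf 1\{I\subseteq S\}$ over them gives a multiple of $\binom t{|I\cap Z|}\binom{s-t}{|I\setminus Z|}$, where $t=|S\cap Z|$. Hence $\mathsf PL_Z$ is a polynomial of degree at most $k$ in $t$.

Every such polynomial lies in the range of $\mathsf P$. Thus (1) gives $\mathsf PL_Z=\omega(t)$, and the first identity follows because $\mathsf P$ is self-adjoint.

For an orthonormal basis $(\phi_i)$ of the range of $\mathsf P$, we have $\mathbb E\omega(t)^2=\sum_i(\mathsf K\phi_i)(Z)^2$. The left side does not depend on $Z$. Averaging over $Z$ gives $\sum_{j\le k}N_j\rho_j(s)^2\le V_k$. □

**Lemma 3 (Request features).** *Let $1\le k\le\min\{s_0,m\}$ with $s_0\le n/2$, and put $N=N_k$ and $\tau=\rho_k(s_0)$. There are unit vectors $\psi_Z\in\mathbb R^N$, and vectors $\varphi_S\in\mathbb R^N$ for $s_0\le|S|\le n/2$, such that*
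$$
\mathbb E_Z\psi_Z\psi_Z^\top=I/N,\qquad \|\varphi_S\|\le1,\qquad \langle\varphi_S,\psi_Z\rangle=\tau\ \text{ whenever }S\cap Z=\emptyset .
$$

*Proof.* Let $\sqrt N\psi_Z$ list the values at $Z$ of an orthonormal basis of $\mathcal H_k^m$. This gives the first identity. Permutations of $[n]$ act on these vectors by orthogonal matrices, so their norms are equal and hence equal to one.

Put $\bar\psi_S=\mathbb E[\psi_Z\mid Z\cap S=\emptyset]$. Its norm depends only on $|S|$, and Lemma 1 gives $\|\bar\psi_S\|=\rho_k(|S|)\ge\tau$. The permutations preserving $S$ act transitively on the requests disjoint from $S$. Therefore $\langle\bar\psi_S,\psi_Z\rangle$ is constant over those requests and equals its mean $\|\bar\psi_S\|^2$. Take $\varphi_S=\tau\bar\psi_S/\|\bar\psi_S\|^2$. □

### A.2 Certification and utility

**Proof of Theorem 1.** Let $f(S)$ be the expectation of $h(S)$ over its internal randomness. By Lemma 2, $\operatorname{bias}(Z)=\|(\mathsf K(I-\mathsf P)f)(Z)\|$. Applying Lemma 1 to each coordinate gives
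$$
\mathbb E_Z\operatorname{bias}(Z)^2\le r^{k+1}\mathbb E\|f(S)\|^2\le r^{k+1}R^2.
$$
The bias vanishes if $k=\min\{m,s\}$. Markov's inequality gives the stated $\beta$.

Fix $Z$. In both unlearning and retraining, the block averages are independent and satisfy $\mathbb E\|x_l-\mathbb Ex_l\|^2\le V_kR^2/B$. Each is therefore within $\Delta/12$ of its mean with probability at least $3/4$. By Hoeffding's inequality, a strict majority are within this distance except with probability $e^{-M/8}\le\delta/4$.

On that event, each point of the majority has median distance at most $\Delta/6$. So does the selected point, which is consequently within $\Delta/6$ of a point of the majority. It is thus within $\Delta/4$ of the mean.

Run unlearning and retraining independently. For typical $Z$, their selected points are within $\Delta$ of each other except with probability $\delta/2$. Condition on two such points. With $\sigma$ as in (3), the Gaussians centered at them satisfy both $(\varepsilon,\delta/2)$ inequalities (Dwork & Roth, 2014, Theorem A.1; the boundary cases follow by continuity). Projection preserves the inequalities. Integrating and adding the exceptional probability proves the certificate. □

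**Proof of Theorem 2.** The selected point is within $\Delta$ of $\bar\theta(Z)\in\Theta$ except with probability $e^{-M/8}\le\Delta/(2R)$. Projection is nonexpansive and $\Theta$ has diameter at most $2R$. Hence
$$
\mathbb E\|X-\bar\theta(Z)\|\le2\Delta+\sigma\sqrt d .
$$
Lipschitz continuity and Jensen's inequality give (5).

For (b), we adapt the stability argument of Bousquet & Elisseeff (2002). Write $n'=n-m>s$. Draw a uniform $s$-subset $S$ of $\mathcal D'$, a uniform $i\in S$, and a uniform retained $j\notin S$. Let $\theta$ and $\theta'$ be the regularized minimizers for $S$ and $(S\setminus\{i\})\cup\{j\}$. Set
$$
D=f_i(\theta')-f_i(\theta)+f_j(\theta)-f_j(\theta'),\qquad H=\|g_i(\theta')\|+\|g_j(\theta)\|.
$$
Strong convexity gives $\lambda s\|\theta-\theta'\|^2\le D$, and convexity gives $D\le H\|\theta-\theta'\|$. Thus $D\le H^2/(\lambda s)$.

By symmetry of the swap,
$$
\mathbb ED=2\,\mathbb E[f_j(\theta)-f_i(\theta)],\qquad \mathbb EH^2\le4\,\mathbb E\|g_j(\theta)\|^2\le\frac{4G^2n'}{n'-s}.
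$$
It follows that
$$
\mathbb E[f_{\mathcal D'}(\theta)-f_S(\theta)]=\frac{n'-s}{2n'}\,\mathbb ED\le\frac{2G^2}{\lambda s}.
$$
Also $\mathbb Ef_S(\theta)\le\min f_{\mathcal D'}+\lambda R^2/2$. The two error terms sum to $2GR/\sqrt s$. The moment condition makes $f_{\mathcal D'}$ $G$-Lipschitz, so inexact minimization adds at most $GR/\sqrt s$. Now apply (a). □

### A.3 The hard losses

The construction uses maxima of affine functions (Nemirovski & Yudin, 1983), exponentially many pieces (Feldman, 2016), and directions hidden by random rotation (Woodworth & Srebro, 2016). We need three standard probability bounds.

- **(F1)** An $L$-Lipschitz function of independent $\mathcal N(0,1/p)$ variables exceeds its mean by $t$ with probability at most $e^{-pt^2/(2L^2)}$.
- **(F2)** The expected largest absolute value of $L$ centered Gaussians, each of variance at most $1/p$, is at most $\sqrt{2\log(2L)/p}$.
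- **(F3)** For a uniform unit vector $u\in\mathbb R^D$ and $\|y\|\le1$, $\Pr[|\langle u,y\rangle|>\eta]\le2e^{-D\eta^2/2}$.

**Parameters.** Take $c=2^{-60}$, $q=Q+1$, $p=\lfloor d/2\rfloor$, and $\kappa=n^{-2}$. Let $J$ be the largest multiple of $512$ not exceeding $2^{-48}/(\alpha^2q)$, and put $s_0=J/512$. The hypotheses of Theorem 3 imply
$$
n\ge2^{62},\qquad J\ge512,\qquad Jq\le n/4,\qquad \alpha\sqrt{Jq}\le2^{-24},\qquad \frac{s_0m}{4n}\ge c\mu_Q. \tag{A.1}
$$
In both parts, $p\ge n^{10}/3$. Both claimed bounds are below $2^n$, so assume $T\le2^n$. Pad the algorithms to make exactly $T$ and $Q$ calls. Extend them arbitrarily to inconsistent transcripts, keeping queries and outputs in the unit ball.

**Records.** Divide $[n]$ into $J$ types, each of size at most $n/J+1$. Draw a uniform orthonormal frame $e_1,\dots,e_n,e'_1,\dots,e'_J$ in $\mathbb R^p$, and set
$$
u_i=(e_i+e'_{\operatorname{type}(i)})/\sqrt2 .
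$$
Distinct $u_i$ have inner product $1/2$ within a type and $0$ across types. Let $\mathcal S$ consist of the sets of at least $s_0$ records with at most one record of each type.

A *table* specifies $v_j,g_{j,S}\in\mathbb R^p$ and $o_{j,S}\in\mathbb R$ for $j\in[q]$ and $S\in\mathcal S$. Call it *admissible* if, for all indices,
$$
|\langle v_j,v_{j'}\rangle-\mathbf 1\{j=j'\}|\le\frac1{4q},\qquad \|g_{j,S}-v_j\|+|o_{j,S}|\le\kappa. \tag{A.2}
$$
Write $x=(y,w)\in\mathbb R^p\times\mathbb R^p$, ignoring a possible last coordinate. Define
$$
\Gamma_S(y)=\frac1{\sqrt J}\sum_{i\in S}\langle u_i,y\rangle-\frac{|S|}{16J}-\frac3{32},\qquad
\ell_{j,S}(y,w)=\Gamma_S(y)+\frac{\langle g_{j,S},w\rangle+o_{j,S}}{96},
$$
$$
\Psi=\max\Big\{0,\max_{j,S}\ell_{j,S}\Big\},\qquad
f_i(y,w)=-\frac{\langle u_i,y\rangle}2+\frac1{\sqrt J}\left(\frac{\|y\|^2}2+2^{-10}\Psi(y,w)\right). \tag{A.3}
$$
The oracle differentiates the first maximizing piece of $\Psi$ in a fixed order. The *label* of an answer is that piece, either $0$ or $(j,S)$. There are at most $4^n$ labels.

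For an admissible table, $|\ell_{j,S}-\Gamma_S|\le1/32$ and $0\le\Psi\le1$ on the unit ball. Each $\Gamma_S$ is $1$-Lipschitz because its vectors $u_i$ are orthonormal. Thus each $f_i$ is convex, with Lipschitz constant at most $1/2+2/\sqrt J\le1$.

**Lemma 4 (Accurate points).** *For an admissible table and any $Z$, every point $(y,w)$ of the unit ball with excess risk at most $10\alpha$ on $\mathcal D'$ satisfies $\langle v_j,w\rangle\le-1/(8\sqrt q)$ for all $j$.*

*Proof.* Let $\bar u$ be the mean of the retained $u_i$, and put $y^\circ=\sqrt J\bar u/2$. The inner products above give
$$
\|\bar u\|^2\le\frac{n/J+2}{2(n-m)}\le\frac1J,
$$
so $\|y^\circ\|\le1/2$. Up to an additive constant,
$$
\sqrt Jf_{\mathcal D'}(y,w)=\tfrac12\|y-y^\circ\|^2+2^{-10}\Psi(y,w).
$$
Comparison with $(y^\circ,0)$ and (A.1) give $\|y-y^\circ\|\le1/16$.

Let $S$ contain one record of every type. Each retained vector has inner product at least $1/2$ with $\sum_{i\in S}u_i$. Therefore
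$$
\Gamma_S(y)\ge\tfrac14-\tfrac1{16}-\tfrac1{16}-\tfrac3{32}=\tfrac1{32}.
$$
The zero piece can thus be dropped from $\Psi(y,\cdot)$. For every $\|w'\|\le1$,
$$
\Big|\Psi(y,w')-\max_S\Gamma_S(y)-\tfrac1{96}\max_j\langle v_j,w'\rangle\Big|\le\kappa/96 .
$$
By (A.2), the vector $w^*=-\sum_jv_j/(3\sqrt q)$ has norm at most $1/2$ and satisfies $\langle v_j,w^*\rangle\le-1/(4\sqrt q)$. Since $\|y\|\le9/16$, the point $(y,w^*)$ is feasible. Comparison with it gives
$$
\max_j\langle v_j,w\rangle\le-\frac1{4\sqrt q}+2\kappa+960\cdot2^{10}\alpha\sqrt J\le-\frac1{8\sqrt q}.\qquad\square
$$

The *restricted oracle* for $Z$ omits all pieces with $S\cap Z\ne\emptyset$. Its answers for retained records depend only on the retained $u_i$ and on the entries $(g_{j,S},o_{j,S})$ with $S\cap Z=\emptyset$.

**Lemma 5 (Retraining).** *Suppose $(Z,\text{table})$ is independent of the frame, and the table is admissible with probability at least $0.99$. Let $(y^0,w^0)$ be the output of $A$ on $\mathcal D'$ with the restricted oracle. With probability at least $0.88$, this is also the true retrained output under the same coins, and $\langle v_j,w^0\rangle\le-1/(8\sqrt q)$ for all $j$.*

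*Proof.* For $z\in Z$, let $I_z$ be the set of retained records of its type, and put $\nu=|I_z|$. Checking inner products shows that
$$
u_z=\frac1{\nu+1}\sum_{i\in I_z}u_i+u_z^\perp, \tag{A.4}
$$
where $u_z^\perp$ is orthogonal to every retained $u_i$ and has norm at most one.

Condition on $Z$, the table, the coins, and the retained $u_i$. The restricted run is then fixed, while the direction of each $u_z^\perp$ is uniform in a subspace of dimension at least $p-n$. Put $\vartheta=1/(16\sqrt J)$ and $\eta=\vartheta/(8n)$. By (F3), except with probability
$$
2^{n+1}n\,e^{-(p-n)\eta^2/2}\le0.01,
$$
every restricted query satisfies $|\langle u_z^\perp,y\rangle|\le\eta$ for all $z\in Z$.

Consider such a query and an admissible table, and write $y_i=\langle u_i,y\rangle$. Suppose a piece $(j,S)$ maximizes the true $\Psi$ and $z\in S\cap Z$. Its value is nonnegative, so $J^{-1/2}\sum_{i\in S}y_i\ge1/16$. Hence $|S|\ge J/256=2s_0$.

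If $y_z\le\vartheta/2$, removing $z$ keeps the set in $\mathcal S$ and increases $\Gamma_S$ by at least $1/(32J)$.

If $y_z>\vartheta/2$, then (A.4) shows that $\nu\ge1$ and that some $i\in I_z$ satisfies
$$
y_i\ge(1+1/\nu)(y_z-\eta)\ge y_z+\vartheta/(8n).
$$
Replacing $z$ by $i$ keeps the set in $\mathcal S$ and increases $\Gamma_S$ by at least $1/(128nJ)$.

In either case the gain is at least $1/(32n^2)$, while the table term changes by at most $2\kappa/96=1/(48n^2)$. This contradicts maximality. The two oracles therefore agree at these queries, and the runs coincide by induction.

By Markov's inequality, the true output on an admissible instance has excess risk above $10\alpha$ with probability at most $0.1$. Lemma 4 and a union bound finish the proof. □

### A.4 Proof of Theorem 3(a)

**The table.** By (A.1), $k\le\min\{s_0,m\}/4$. Take $\psi_Z,\varphi_S,N,\tau$ from Lemma 3. Then
$$
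\tau^2\ge\left(\frac{s_0m}{4n^2}\right)^k\ge\left(\frac{c\mu_Q}n\right)^k,\qquad N\ge\frac12\left(\frac nk\right)^k,\qquad p\tau^2\ge\frac{n^{10}}3. \tag{A.5}
$$
Draw independent matrices $W_j=[v_j\ \ \Xi_j]\in\mathbb R^{p\times(1+N)}$ with i.i.d. $\mathcal N(0,1/p)$ entries. Set
$$
\tilde\varphi_S=(1,\kappa\varphi_S/2),\qquad g_{j,S}=W_j\tilde\varphi_S,\qquad o_{j,S}=0.
$$
By Chebyshev's inequality and (F1), the table is inadmissible with probability at most $32q^4/p+q2^ne^{-p/2}\le0.01$.

Draw $Z$ uniformly, independently of the instance. Put $\zeta=\kappa\tau/(32\sqrt q)$ and consider the test
$$
\mathcal E=\{(y,w):\ \langle\Xi_j\psi_Z,w\rangle\le-\zeta\ \text{ for all }j\}.
$$

**Retraining passes the test.** By Lemma 3, $(-\kappa\tau/2,\psi_Z)$ is orthogonal to every $\tilde\varphi_S$ with $S\cap Z=\emptyset$. Given $Z$, the Gaussian vector
$$
X_j=\Xi_j\psi_Z-\tfrac{\kappa\tau}2v_j
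$$
is therefore independent of the restricted run. Its coordinates have variance at most $2/p$. So $\langle X_j,w^0\rangle\le\zeta$ for all $j$, except with probability $2q/(p\zeta^2)\le0.01$. On this event and that of Lemma 5, $\langle\Xi_j\psi_Z,w^0\rangle\le\zeta-2\zeta$. Hence $\Pr[X_{\rm ret}\in\mathcal E]\ge0.87$.

Apply the certificate for each admissible instance and each certified request, and then average. This gives
$$
0.87\le e\Pr[X_U\in\mathcal E]+0.1+0.1+0.01,\qquad\text{so}\qquad\Pr[X_U\in\mathcal E]\ge0.24. \tag{A.6}
$$

**Passing the test requires many training calls.** The choice of a maximizing piece can leak information about the entire table. We control this by a union bound over label sequences.

Fix the frame and the learner's coins. For sequences $\pi$ of $T$ labels and $\pi'$ of $Q$ labels, define a *forced run*. It answers each training and deletion call by replacing $\Psi$ with the prescribed piece. Let $w_{\pi,\pi'}$ be the second block of its unlearned output. This also depends on $Z$ and on the unlearner's fresh coins; write $\mathbb E'$ for expectation over those two variables.

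Say that $\pi'$ *avoids* $j$ if it has no label of the form $(j,S)$. With $\tilde\psi_Z=(0,\psi_Z)$, define
$$
\Phi_{\pi,j}(Y)=\mathbb E'\max_{\pi'\text{ avoiding }j}\big|\langle Y\tilde\psi_Z,w_{\pi,\pi'}\rangle\big|.
$$
With the forced outputs held fixed, this is a seminorm in $Y$. Lemma 3 gives
$$
\Phi_{\pi,j}(Y)\le\mathbb E_Z\|Y\tilde\psi_Z\|\le\|Y\|_F/\sqrt N. \tag{A.7}
$$

Fix $\pi$ and $j$. Let $P$ project onto the span of the vectors $\tilde\varphi_S$ named in $\pi$. It is deterministic and has rank at most $T$. By (F1), $\|W_jP\|_F\le2\sqrt T$ except with probability $e^{-pT/2}$.

Condition on $W_jP$ and on all $W_{j'}$ with $j'\ne j$. This determines every forced output in $\Phi_{\pi,j}$ as a function of $Z$ and the fresh coins. The matrix $W_j(I-P)$ is independent of the conditioning. By (F2),
$$
\mathbb E\,\Phi_{\pi,j}(W_j(I-P))\le\sqrt{2\log(2\cdot4^{nQ})/p}\le n/\sqrt p .
$$
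By (A.7) and (F1), this seminorm exceeds its mean by $\sqrt{T/N}$ with probability at most $e^{-pT/2}$.

Combining the two parts of $W_j$ gives
$$
\Phi_{\pi,j}(W_j)\le3\sqrt{T/N}+n/\sqrt p\quad\text{for all }\pi,j, \tag{A.8}
$$
except with probability $2q\,4^{nT}e^{-pT/2}\le0.01$.

The true execution equals the forced run for its own labels. Its training sequence does not depend on $Z$ or on the fresh coins. Its deletion sequence avoids some $j$, because $q=Q+1$. If its output lies in $\mathcal E$, the maximum defining $\Phi_{\pi,j}(W_j)$ is at least $\zeta$ for that $j$. Markov's inequality, (A.8), and $q/\zeta\le4n^{7/2}/\tau$ now give
$$
\Pr[X_U\in\mathcal E]\le0.01+\frac q\zeta\left(3\sqrt{\frac TN}+\frac n{\sqrt p}\right)\le0.02+\frac{12n^{7/2}}\tau\sqrt{\frac TN}.
$$
By (A.6), $T\ge\tau^2N/(3000n^7)$. Substituting (A.5) and using $n\ge6000$ proves (7). □

### A.5 Proof of Theorem 3(b)

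The table may now depend on the request. Draw a uniform $Z$ and independent $v_j,v'_j\sim\mathcal N(0,I_p/p)$. With $\kappa'=\kappa/4$, set
$$
(g_{j,S},o_{j,S})=\begin{cases}(v_j,\,0),&S\cap Z=\emptyset,\\ (v_j+\kappa'v'_j,\,2\kappa'),&S\cap Z\ne\emptyset.\end{cases} \tag{A.9}
$$
As before, with probability at least $0.99$ the table is admissible and $\|v'_j\|\le2$ for all $j$. Put
$$
Y_j=v'_j-\kappa'v_j,\qquad \zeta=\frac{\kappa'}{16\sqrt q},\qquad \mathcal E=\{(y,w):\langle Y_j,w\rangle\ge\zeta\text{ for all }j\}.
$$

The restricted run is independent of all $v'_j$. Thus $\langle v'_j,w^0\rangle\ge-\zeta$ for all $j$, except with probability $q/(p\zeta^2)\le0.01$. Lemma 5 gives $\Pr[X_{\rm ret}\in\mathcal E]\ge0.87$. Every request is certified, so again $\Pr[X_U\in\mathcal E]\ge0.24$.

Define a *reference* training run in which every piece uses the second line of (A.9). This run is independent of $Z$. Each set that it selects has at least $s_0$ elements, and so misses $Z$ with probability at most $e^{-s_0m/n}$.

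When all $\|v'_j\|\le2$, every true piece is at most its reference version on the unit ball. The versions are identical for the zero piece and for sets meeting $Z$. If the reference run selects only such pieces, each is also the first maximizer for the true oracle, and the runs coincide. The training runs therefore differ with probability at most $0.01+Te^{-s_0m/n}$.

Start $U$ from the reference state and force a deletion sequence $\pi'$ that avoids $j$. The output depends on $(v_j,v'_j)$ only through $v_j+\kappa'v'_j$, which is independent of $Y_j$. By a Gaussian tail bound, the probability that some pair $(j,\pi')$ of this kind produces $\langle Y_j,w\rangle\ge\zeta$ is at most
$$
q\,4^{nQ}e^{-p\zeta^2/4}\le0.01.
$$
The true deletion sequence avoids some $j$. Consequently,
$$
0.24\le\Pr[X_U\in\mathcal E]\le0.02+Te^{-s_0m/n},
$$
and (A.1) gives $T\ge e^{c\mu_Q}/5$. □

### A.6 Proof of Corollary 1

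**Upper bounds.** Take $R=G=\varepsilon=1$ and
$$
s=\lceil36/\alpha^2\rceil\le37/\alpha^2\le n/2,\qquad \Delta=\frac{\alpha}{4+2\sqrt{2d\log(2.5/\delta)}}.
$$
The right side of (6) is then at most $\alpha$. The same argument applies to $A(\mathcal D)$.

For a $\lambda$-strongly convex objective with subgradients bounded by $L$, $K$ projected subgradient steps give a point with error at most $2L^2/(\lambda(K+1))$ (Lacoste-Julien et al., 2012). Here $L\le3$, so $K=9s^2$ full-batch steps reach distance $1/\sqrt s$ from the minimizer. One run of $h$ thus takes at most $9s^3$ calls. The smallest choices in (3) give
$$
T\le(nd)^{O(1)}V_k,\qquad V_k\le\min\{n^k,e^{nr}\},\qquad r\le\min\{1/3,\,99\mu/n\}.
$$
In particular, $\log(1/r)=\Omega(\log(n/\mu))$.

For $\beta>0$, choose the least $k$ with $4r^{k+1}\le\beta\Delta^2$, capped at $\min\{m,s\}$. Then $k=O(\log d/\log(n/\mu))$. Since $d\ge n$ and $\log(n/\mu)\le\log n$, the factor $(nd)^{O(1)}$ is absorbed in the first bound of (8).

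For $\beta=0$, choose $k=\min\{m,s\}$. Then $\log T=O(\mu+\log d)=O(\mu)$. These estimates also cover (ii), where $\mu=n/324$.

**Lower bounds.** Theorem 3(b) gives both claims for $\beta=0$. For the remaining claims, apply Theorem 3(a) with
$$
k=\left\lfloor\frac{\log(d/n^{10})}{\log(n/(c\mu_Q))}\right\rfloor .
$$

In (i), $Q=0$ and $n/\mu\ge324$. For large $n$,
$$
k=\Theta\left(\frac{\log d}{\log(n/\mu)}\right),\qquad \frac{49}\gamma\le k\le n^{\gamma/2},\qquad \frac{c\mu}k\ge n^{\gamma/3}.
$$
Hence $\log T\ge(\gamma k/3-8)\log n\ge(\gamma k/6)\log n$.

In (ii), with $Q=n^{o(1)}$, we have $k=\Theta(\log n/\log(Q+2))\to\infty$ and $c\mu_Q/k=n^{1-o(1)}$. Thus (7) gives $T\ge n^{(1-o(1))k}$. The case $Q=0$ gives $T\ge n^{\Omega(\log n)}$. □
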